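\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{An algebraic convergence theory for ICDD and restricted additive Schwarz methods with cross points: the M-matrix case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence of the additive Schwarz method is governed by the constant $C_0^2$ of a stable decomposition. We prove a counterpart of this principle for the non-symmetric Interface Control Domain Decomposition (ICDD) and Restricted Additive Schwarz (RAS) methods. We assume a conforming discretization whose matrix is a symmetric, diagonally dominant M-matrix. The subdomains and the coarse space are arbitrary. In a weighted interface inner product, which also defines the coarse correction, $k$ GMRES iterations reduce the residual by a factor $6\exp(-ck/C_0)$. The constant $c$ depends only on the multiplicity of the overlap and on a merging number $N$ associated with the partition of unity. If the local solutions are averaged, $N$ is at most the multiplicity, for all coefficients and subdomains. For the original Boolean RAS method on cubic subdomains of a uniform grid, $N$ is bounded in terms of the space dimension, for arbitrary coefficient jumps between the cubes. Without a coarse space, an estimate of the same form holds for Euclidean GMRES, with an additional factor $\operatorname{cond}_\infty(A)^{1/2}$. Examples show that the dependence on $C_0$ is optimal and that the dependence on $N$ cannot be removed.
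\end{abstract}

\section{Introduction}

The theory of the Additive Schwarz (AS) method rests on one principle. If every vector is the sum of a coarse component and of local components, at the price of a factor $C_0^2$ in energy, then the preconditioned conjugate gradient method needs $\mathcal O(C_0)$ iterations \cite{TW}. Geometry, coefficients and coarse space enter through $C_0$. The Restricted Additive Schwarz (RAS) method \cite{CS} uses the same local solvers and is often preferred in practice. It is not symmetric, and the principle does not apply to it.

The Interface Control Domain Decomposition (ICDD) method \cite{DGQ13} takes as unknowns the Dirichlet data on the internal boundaries of overlapping subdomains. Discacciati, Gervasio and Quarteroni \cite{DGQ} showed that, for two conforming subdomains, it coincides with the substructured form SRAS of RAS \cite{SRAS}. For two rectangles with overlap $\delta$, they derived a bound of order $\delta^{-1}$ on the number of GMRES iterations. They left the case of many subdomains and a coarse level to future work, and they listed as open the analysis of RAS with discontinuous coefficients in two and three dimensions.

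\medskip

In this paper, we prove that the constant $C_0$ also governs ICDD and RAS. We assume that the matrix $A$ is a symmetric, diagonally dominant M-matrix. The subdomains may have any number and shape, with cross points, and the coarse space is arbitrary. We construct weights $\pi$ on the interfaces such that the GMRES residuals satisfy
\begin{equation}\label{eq:intro}
\|r^{(k)}\|_\pi\le 6\,e^{-ck/C_0}\,\|r^{(0)}\|_\pi
\end{equation}
(Theorem \ref{thm:gmres}). The weights must be positive, which holds for the usual decompositions and can always be arranged by a diagonal scaling. The coarse problem, if present, is the Galerkin projection of the interface system in the weighted inner product. For the one-level method the weights are needed only in the proof, and we obtain $\mathcal O(C_0\log(\operatorname{cond}_\infty(A)/\epsilon))$ iterations of standard GMRES for a tolerance $\epsilon$.

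The constant $c$ depends only on the multiplicity of the overlap and on a \emph{merging number} $N$. We bound $N$ in two situations. The first is when the local solutions are averaged on the overlaps. No condition on the coefficients or on the subdomains is then needed. The second is the original Boolean RAS method on cubic subdomains of a uniform grid, in any dimension, with an arbitrary positive diffusion constant on each cube. In both cases, every stable decomposition proved for AS gives a GMRES estimate with the conjugate gradient exponent. We also show that, for general coefficients and subdomains, a Boolean partition of unity can make GMRES arbitrarily slow while $C_0\le2$.

\medskip

The earlier theory of RAS is of three kinds. Frommer and Szyld \cite{FS} proved that the stationary iteration and its weighted variants converge for M-matrices, without a rate in terms of the decomposition. Explicit rates were obtained by Sarkis and Dryja \cite{SD} in one dimension, and in \cite{DGQ} for two subdomains. Finally, Strehlow, Ma and Scheichl \cite{SMS} and Nataf and Parolin \cite{NP} enlarge a spectral coarse space until the two-level iteration is a contraction. Their results cover more general matrices than ours, but they do not apply to the one-level method or to a prescribed coarse space. Modified restricted operators are studied in \cite{CDS,Galvis}, and the failure of RAS to contract in the energy norm is discussed in \cite{KSA}.

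Our proof locates the numerical range of the \emph{inverse} of the interface matrix inside a parabola. It borrows several ideas: the random walk interpretation of Schwarz methods due to Lions \cite{Lions}, Doeblin's coupling argument, the capacitary truncation of Maz'ya \cite{Mazya}, and the Crouzeix--Palencia theorem \cite{CP}. The numerical range of the inverse already appears in the GMRES estimates of Starke \cite{Starke}.

\medskip

Section \ref{sec:method} formulates the method and defines the merging number. Section \ref{sec:spectral} contains the spectral estimates. In Section \ref{sec:gmres} we deduce the GMRES bounds and discuss their sharpness. Two technical proofs and the computation of the weights are given in Appendix \ref{sec:app}.

\section{The ICDD coupling method with many subdomains}\label{sec:method}

\subsection{Formulation and algebraic form}

We consider a linear system $Au=b$ on a finite set of nodes $\I$.

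\begin{assumption}\label{ass:M}
The matrix $A$ is real, symmetric and positive definite. Moreover, $c_{xy}:=-A_{xy}\ge0$ for $x\ne y$, and $\sigma:=A\one\ge0$.
\end{assumption}

This holds for the Dirichlet problem for
\begin{equation}\label{eq:pde}
-\nabla\cdot(\nu\nabla u)+\gamma u,\qquad \nu>0,\quad \gamma\ge0,
\end{equation}
with scalar coefficients of arbitrary contrast, discretized by $\mathbb P_1$ elements on a non-obtuse mesh with a lumped reaction term, or by two-point finite volumes. Assumption \ref{ass:M} is in force throughout the paper.

Vectors may be complex, and their products are taken nodewise. A vector written in front of a matrix acts as a diagonal matrix. We put $c_{xx}=0$, $\nabla_{xy}v=v(y)-v(x)$, and
\[
a(u,v)=v^*Au=\sum_{\{x,y\}}c_{xy}\nabla_{xy}u\,\nabla_{xy}\bar v+\sum_x\sigma(x)u(x)\bar v(x),\qquad \|v\|_A^2=a(v,v).
\]

The subdomains are sets $W_1,\dots,W_J$ of nodes that cover $\I$. The \emph{multiplicity} $m$ is the largest number of subdomains containing one node. Let $V_j$ be the space of vectors vanishing outside $W_j$, let $R_j$ be the restriction to $W_j$, and set
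\[
G_j=R_j^T(R_jAR_j^T)^{-1}R_j,\qquad E_j=I-G_jA .
\]
Both matrices have non-negative entries, and $E_j\one\le\one$. The vector $E_ju$ is the discrete harmonic extension: it equals $u$ outside $W_j$, and $AE_ju=0$ in $W_j$. Its values in $W_j$ depend only on the values of $u$ on the interface
\[
\Gamma_j=\{y\notin W_j:\ c_{xy}>0\text{ for some }x\in W_j\}.
\]

We fix a partition of unity $\omega_j\in V_j$, with $\omega_j\ge0$ and $\sum_j\omega_j=\one$, and a set $\Gamma$ with $\bigcup_j\Gamma_j\subset\Gamma\subset\I$. A control $\lambda$ on $\Gamma$, extended by zero, defines the local states $G_jb+E_j\lambda$. The interface equations are
\begin{equation}\label{eq:interface}
\lambda=\sum_j\omega_j\,(G_jb+E_j\lambda)\quad\text{on }\Gamma .
\end{equation}
With the notation
\[
T=\sum_j\omega_jE_j,\qquad B=I-T=\sum_j\omega_jG_jA,
\]
they form the Schur complement system
\begin{equation}\label{eq:schur}
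\Sigma\lambda=\chi,\qquad \Sigma=B_{\Gamma\Gamma},\qquad \chi=\Big(\sum_j\omega_jG_jb\Big)\Big|_\Gamma .
\end{equation}
The columns of $T$ outside $\Gamma$ vanish, so that
\begin{equation}\label{eq:triangular}
(Bu)|_\Gamma=\Sigma\,(u|_\Gamma)\qquad\text{for all }u .
\end{equation}

\subsection{Comparison with Schwarz-type methods}

Let first $\Gamma=\bigcup_j\Gamma_j$. For two subdomains, each interface node lies in exactly one $W_j$, and \eqref{eq:schur} is the conforming ICDD system of \cite{DGQ}. Near a cross point, an interface node may lie in several subdomains, and the choice of $\omega_j$ matters. \emph{Boolean} weights, with values in $\{0,1\}$, give SRAS. The \emph{averaging} weights
\begin{equation}\label{eq:average}
\omega_j(x)=1/\#\{l:\ x\in W_l\},\qquad x\in W_j,
\end{equation}
make $\lambda(x)$ the least-squares fit of all the states available at $x$. If instead $\Gamma=\I$, then $\Sigma=B$ is the matrix preconditioned by RAS or by its weighted variant \cite{CS,FS}. All our results allow either choice of $\Gamma$.

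Let $V_0$ be a coarse space spanned by real vectors. The one-level method corresponds to $V_0=\{0\}$.

\begin{assumption}\label{ass:stable}
There is $C_0\ge1$ such that every $v$ can be written as $v=\sum_{j=0}^Jv_j$, with $v_j\in V_j$ and
\[
\sum_{j=1}^J\|v_j\|_A^2\le C_0^2\,\|v\|_A^2 .
\]
\end{assumption}

This is the stable decomposition of \cite[Chapter 2]{TW}, except that no bound on $v_0$ is required. If it holds for real vectors, then it holds for complex ones.

\subsection{The merging number}\label{sec:merging}

Consider the random walk that moves from $x$ to $y$ with probability $c_{xy}/A_{xx}$, and is killed at $x$ with probability $\sigma(x)/A_{xx}$. Starting from $x$, it visits $y$ on average $(A^{-1})_{xy}A_{yy}$ times, so its expected lifetime is finite. The entry $(E_j)_{xy}$ is the probability that its first position outside $W_j$ is $y$.

We let the walk carry a \emph{label}, which is the index of a subdomain. When the label is $j$ and the walk is at a node $y\notin W_j$, the label \emph{switches}: it is replaced by an index $l$ drawn with probability $\omega_l(y)$. The successive switching nodes form a Markov chain with transition matrix $T$. Since the expected number of switches is finite,
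\begin{equation}\label{eq:neumann}
B^{-1}=\sum_{n\ge0}T^n .
\end{equation}
By \eqref{eq:triangular}, $\Sigma$ is invertible too.

Now let one walk carry two labels. Their draws are independent, except that a common draw is used when both switch at the same time. Once the labels are equal they remain equal, and we say that they have \emph{merged}.

\begin{definition}\label{def:N}
The \emph{merging number} $N$ is the smallest positive integer with the following property. For all $j\ne l$ and $x\in W_j\cap W_l$, if the walk starts at $x$ with labels $(j,l)$, then the probability that the first label switches $N$ times and differs from the second right after its $N$th switch is at most $1/2$.
\end{definition}

By the strong Markov property, from any such initial state,
\begin{equation}\label{eq:tail}
\mathbb P(\text{the labels differ right after the $n$th switch of the first label})\le2^{-\lfloor n/N\rfloor}.
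\end{equation}
Here and below, such an event includes the requirement that the switch takes place.

The next assumption describes the standard setting for Boolean RAS with coefficient jumps.

\begin{assumption}\label{ass:box}
The domain $(0,1)^d$ carries a uniform grid of size $h$, and it is divided into cubes $\widetilde\Omega_j$ of side $H$ that are unions of cells. In \eqref{eq:pde}, $\nu$ is an arbitrary positive constant on each cube, and $A$ is the $\mathbb Q_1$ matrix with nodal quadrature. The set $W_j$ consists of the interior grid nodes at distance less than $\delta$ from $\widetilde\Omega_j$ in the maximum norm, where $\delta\le H/4$ is a positive multiple of $h$. The weight $\omega_j$ vanishes outside the closure of $\widetilde\Omega_j$.
\end{assumption}

\begin{theorem}\label{thm:N}
\emph{(a)} If $\omega_j\ge\eta>0$ on $W_j$ for every $j$, then $N\le\lceil1/\eta\rceil$. In particular, $N\le m$ for the averaging weights \eqref{eq:average}.

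\emph{(b)} Under Assumption \ref{ass:box}, $m\le2^d$ and $N\le1+64\,d\,4^d$.
\end{theorem}

\begin{proof}
(a) Suppose that the first label switches at $y$. If the second switches too, they merge. Otherwise the second label $l$ satisfies $y\in W_l$, and it is drawn with probability at least $\eta$. It remains to note that $(1-\eta)^{\lceil1/\eta\rceil}\le1/2$.

(b) See Appendix \ref{app:box}.
\end{proof}

\section{Spectral properties of the ICDD matrices}\label{sec:spectral}

We first construct an inner product in which $\Sigma$ is positive real. We then prove three estimates in this inner product, and combine them to compare $\Sigma^{-1}$ with a self-adjoint operator.

\subsection{A weighted inner product on the interfaces}

We define
\begin{equation}\label{eq:pi}
\pi=B^{-T}\sigma,\qquad q_j=G_j(\omega_j\pi)\in V_j,\qquad (u,v)_\pi=\sum_x\pi(x)u(x)\bar v(x),\qquad \|v\|_\pi^2=(v,v)_\pi .
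\end{equation}
Vectors given on $\Gamma$ are extended by zero. Note that $Aq_j=\omega_j\pi$ in $W_j$.

\begin{lemma}\label{lem:pi}
The vectors $q_j$ are non-negative, $\sum_jq_j=\one$, and
\begin{equation}\label{eq:flux}
\pi(y)=\sigma(y)+\sum_{j:\,y\notin W_j}\ \sum_xc_{xy}\,q_j(x).
\end{equation}
In particular, $\sigma(y)\le\pi(y)\le A_{yy}$. Moreover, $T^T\pi\le\pi$, and $\|Tv\|_\pi\le\|v\|_\pi$ for all $v$.
\end{lemma}

\begin{proof}
By \eqref{eq:neumann}, $\pi\ge0$, hence $q_j\ge0$. The equation $B^T\pi=\sigma$ reads $A\sum_jq_j=A\one$, which gives $\sum_jq_j=\one$. Next, $(Aq_j)(y)$ equals $\omega_j(y)\pi(y)$ if $y\in W_j$, and $-\sum_xc_{xy}q_j(x)$ otherwise. Summing over $j$ gives \eqref{eq:flux}. Finally, $T^T\pi=\pi-\sigma\le\pi$, and $|Tv|^2\le T|v|^2$ because $T\ge0$ and $T\one\le\one$.
\end{proof}

Expanding $\|v-Bv\|_\pi^2\le\|v\|_\pi^2$, we obtain
\begin{equation}\label{eq:accretive}
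\|Bv\|_\pi^2\le2\re(Bv,v)_\pi .
\end{equation}
The same inequality holds for $\Sigma$, since $T_{\Gamma\Gamma}$ is also a contraction. Thus $\Sigma$ is positive real under the following assumption.

\begin{assumption}\label{ass:pos}
The weights $\pi$ are positive on $\Gamma$.
\end{assumption}

This holds if $\sigma>0$. It also holds if $\Gamma=\bigcup_j\Gamma_j$ and each connected component of each $W_j$ contains a node that lies in no other subdomain. Indeed, $q_j=1$ at that node, so $q_j>0$ on the component, and \eqref{eq:flux} applies. The proof of Corollary \ref{cor:euclid} shows that Assumption \ref{ass:pos} can always be achieved by a diagonal scaling. It is not needed before Theorem \ref{thm:parabola}.

\begin{remark}
For the weights \eqref{eq:average}, the $q_j$ minimize $\sum_j\|q_j\|_A^2$ subject to $q_j\in V_j$ and $\sum_jq_j=\one$. They are then the energy-minimizing basis functions of \cite{WCS,XZ}.
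\end{remark}

\begin{remark}
The unweighted $L^2$ norm cannot replace $\|\cdot\|_\pi$ for general coefficients. Let $\nu$ tend to infinity on a T-shaped inclusion in a rectangle. Suppose that the inclusion meets the boundary in a short segment and contains a long segment of an internal line. Take a boundary datum equal to $1$ on the short segment and supported near it. Its harmonic extension tends to $1$ on the inclusion, so the internal trace eventually has a larger $L^2$ norm than the datum. The trace estimate of \cite[Theorem 1]{DGQ} therefore needs a restriction on $\nu$. We do not use it.
\end{remark}

\subsection{Weighted estimates of local functions and harmonic extensions}

The first estimate is a trace inequality whose constant involves only $m$ and $N$.

\begin{lemma}\label{lem:hardy}
For any $v_j\in V_j$, $j=1,\dots,J$,
\[
\Big\|\sum_jv_j\Big\|_\pi^2\le48\,mN\sum_j\|v_j\|_A^2 .
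\]
\end{lemma}

\begin{proof}
At most $m$ terms are non-zero at each node. It is therefore enough to show that $\|v\|_\pi^2\le48N\|v\|_A^2$ for $v\in V_j$.

Let $S\subset W_j$, and let $\psi(x)$ be the probability that the walk from $x$ reaches $S$ before it leaves $W_j$ or is killed. Then $\psi\in V_j$, $\psi=1$ on $S$, and $A\psi=0$ in $W_j\setminus S$. Hence $\psi$ has the least energy among the vectors of $V_j$ that equal $1$ on $S$. We claim that
\begin{equation}\label{eq:cap}
\pi(S):=\sum_{y\in S}\pi(y)\le3N\|\psi\|_A^2 .
\end{equation}

Start the walk from the unnormalized measure $\sigma$. Draw its first label at the starting node, and count this draw as a switch. By \eqref{eq:neumann} and \eqref{eq:pi}, $\pi(S)$ is the expected number of switches in $S$. Since $A^{-1}\sigma=\one$, the expected number of visits to $y$ is $A_{yy}$, and the expected number of steps from $y$ to $x$ is $c_{xy}$.

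Call a maximal time interval spent in $W_j$ a \emph{stay}. The expected number of stays that begin at $x\in W_j$ is
\[
\sigma(x)+\sum_{y\notin W_j}c_{xy}=(A\one_{W_j})(x).
\]
The expected number of stays that meet $S$ is therefore $\psi^TA\one_{W_j}=\sum_{x\in S}(A\psi)(x)=\|\psi\|_A^2$.

At the first visit of a stay to $S$ there is at most one switch. Right after that time, give the walk a second label equal to $j$. This label does not switch during the stay, so the first label can switch during the stay only as long as the two have not merged. By \eqref{eq:tail}, the expected number of these further switches is at most $\sum_{n\ge0}2^{-\lfloor n/N\rfloor}=2N$. Since $1+2N\le3N$, \eqref{eq:cap} follows.

For $i\in\mathbb Z$, let $S_i=\{|v|\ge2^i\}$ and $v^{(i)}=\min\{(|v|-2^{i-1})_+,2^{i-1}\}$. As $2^{1-i}v^{(i)}=1$ on $S_i$, \eqref{eq:cap} gives
\[
\|v\|_\pi^2\le\sum_i4^{i+1}\pi(S_i)\le48N\sum_i\|v^{(i)}\|_A^2 .
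\]
The $v^{(i)}$ are non-negative, they add up to $|v|$, and their increments along an edge all have the same sign. Hence $\sum_i\|v^{(i)}\|_A^2\le\|\,|v|\,\|_A^2\le\|v\|_A^2$.
\end{proof}

The second estimate shows that the differences between the local states are controlled by the residual, however small the eigenvalues of $B$ may be.

\begin{lemma}\label{lem:coupling}
Let $f=Bu$ and $u_j=E_ju$. There is a vector $g\ge0$ with $\|g\|_\pi\le5N\|f\|_\pi$ such that
\begin{equation}\label{eq:majorant}
|u_j-u_l|\le E_jg+E_lg\quad\text{on }\I,\qquad\text{for all }j,l .
\end{equation}
\end{lemma}

\begin{proof}
Set $t_1=1$ and $t_n=2^{-\lfloor(n-2)/N\rfloor}$ for $n\ge2$, and define
\[
g=\sum_{n\ge1}\big(t_n\,T^{n-1}|f|^2\big)^{1/2}.
\]
Since $T^T\pi\le\pi$, the $n$th term has norm at most $t_n^{1/2}\|f\|_\pi$. Moreover, $\sum_nt_n^{1/2}=1+N/(1-2^{-1/2})\le5N$.

Start the walk at an arbitrary node $x$ with labels $j\ne l$. Let $Y_1,Y_2,\dots$ and $Y_1',Y_2',\dots$ be their switching nodes. If $x\notin W_j$, the first label switches at once and $Y_1=x$; the same applies to the second label. By \eqref{eq:neumann},
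\[
u_j(x)=\mathbb E\sum_nf(Y_n),\qquad u_l(x)=\mathbb E\sum_nf(Y'_n).
\]
Let $K$ and $K'$ count the switches of the two labels up to and including the merging time, or all the switches if the labels never merge. Later switches are common to both labels, so
\[
|u_j(x)-u_l(x)|\le\mathbb E\sum_{n\le K}|f(Y_n)|+\mathbb E\sum_{n\le K'}|f(Y'_n)| .
\]

Let $\mathcal F$ be the history up to the arrival at $Y_1$, before the draw. Right after this draw, both labels are indices of subdomains that contain $Y_1$. For $n\ge2$, the event $K\ge n$ requires the labels to differ after $n-2$ further switches of the first label. By \eqref{eq:tail}, $\mathbb P(K\ge n\,|\,\mathcal F)\le t_n$. The Cauchy--Schwarz inequality gives
\[
\mathbb E\big[\one_{K\ge n}|f(Y_n)|\ \big|\ \mathcal F\big]\le\big(t_n\,T^{n-1}|f|^2\big)^{1/2}(Y_1).
\]
We sum over $n$ and take the expectation. The first term is then at most $(E_jg)(x)$. By symmetry, the second is at most $(E_lg)(x)$.
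\end{proof}

The third estimate replaces the usual bound on the gradient of a partition of unity.

\begin{lemma}\label{lem:carleson}
Let $g\ge0$ and $g_j=E_jg$. Then
\begin{equation}\label{eq:carleson}
\sum_j\sum_{\{x,y\}}c_{xy}(\nabla_{xy}q_j)^2\big(g_j(x)^2+g_j(y)^2\big)\le2\|g\|_\pi^2,
\qquad
\sum_j\|q_jg_j\|_A^2\le\|g\|_\pi^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_j(x)=\sum_yc_{xy}(\nabla_{xy}q_j)^2$. The first sum in \eqref{eq:carleson} equals $\sum_j\sum_x\mu_j(x)g_j(x)^2$. A direct computation gives
\[
2q_jAq_j-A(q_j^2)=\mu_j+\sigma q_j^2 .
\]
In $W_j$ we have $q_j\le1$ and $Aq_j\ge0$, so $\mu_j\le A(2q_j-q_j^2)$ there. Since $G_j\ge0$, it follows that $G_j\mu_j\le2q_j-q_j^2$. For $x\in W_j$ we have
\[
g_j(x)^2\le(E_jg^2)(x)=\sum_z\sum_{y\notin W_j}(G_j)_{xz}\,c_{zy}\,g(y)^2 .
\]
By the symmetry of $G_j$,
\[
\sum_{x\in W_j}\mu_j(x)g_j(x)^2\le\sum_{y\notin W_j}g(y)^2\sum_zc_{zy}\big(2q_j(z)-q_j(z)^2\big).
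\]
For $y\notin W_j$ we have $g_j(y)=g(y)$ and $\mu_j(y)=\sum_zc_{zy}q_j(z)^2$. Adding these terms, we get
\[
\sum_x\mu_j(x)g_j(x)^2\le2\sum_{y\notin W_j}g(y)^2\sum_zc_{zy}q_j(z).
\]
The first inequality follows by summing over $j$ and using \eqref{eq:flux}.

For the second inequality, we use the identity
\[
\|q_jg_j\|_A^2=a(g_j,q_j^2g_j)+\sum_{\{x,y\}}c_{xy}\,g_j(x)g_j(y)(\nabla_{xy}q_j)^2 .
\]
The first term vanishes, because $Ag_j=0$ in $W_j$. Since $2g_j(x)g_j(y)\le g_j(x)^2+g_j(y)^2$, the result follows from the first inequality.
\end{proof}

\subsection{Analysis of the inverse of the Schur complement matrix}

We now glue the local states with the partition of unity $q_j$ instead of $\omega_j$. The result is an approximate solution of the symmetric problem $AU=\pi f$.

\begin{theorem}\label{thm:symmetric}
Let $f=Bu$, $U=\sum_jq_jE_ju$, and $\beta=50\,(mN^3)^{1/2}$. Then
\begin{align}
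\|u-U\|_\pi&\le\beta\|f\|_\pi,\label{eq:close}\\
|(f,v)_\pi-a(U,v)|&\le\beta\|f\|_\pi\|v\|_A\qquad\text{for all }v.\label{eq:weak}
\end{align}
\end{theorem}

\begin{proof}
Let $u_j$ and $g$ be as in Lemma \ref{lem:coupling}, and let $g_j=E_jg$. From $u=f+\sum_l\omega_lu_l$ we get
\[
|u-U|=\Big|f+\sum_{j,l}q_j\omega_l(u_l-u_j)\Big|\le|f|+Tg+\sum_jq_jg_j .
\]
Lemmas \ref{lem:pi}--\ref{lem:carleson} then give
\begin{equation}\label{eq:41}
\|u-U\|_\pi\le\|f\|_\pi+\big(1+(48mN)^{1/2}\big)\|g\|_\pi\le41(mN^3)^{1/2}\|f\|_\pi ,
\end{equation}
which proves \eqref{eq:close}.

Let $w_j=u-u_j=G_jAu\in V_j$. Then $f=\sum_j\omega_jw_j$ and $u-U=\sum_jq_jw_j$. In $W_j$ we have $Aq_j=\omega_j\pi$ and $Aw_j=Au$. Therefore
\[
(f,v)_\pi=\sum_jq_j^TA(w_j\bar v),\qquad a(u,v)=\sum_jw_j^TA(q_j\bar v).
\]
In the difference of these expressions the diagonal entries of $A$ cancel, and we find
\[
(f,v)_\pi-a(u,v)=\sum_{\{x,y\}}c_{xy}\nabla_{xy}\bar v\,\sum_j\big(w_j(x)q_j(y)-q_j(x)w_j(y)\big).
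\]
Adding $a(u-U,v)=a(\sum_jq_jw_j,v)$, we obtain
\begin{equation}\label{eq:identity}
(f,v)_\pi-a(U,v)=\sum_{\{x,y\}}c_{xy}F_{xy}\nabla_{xy}\bar v+\sum_x\sigma(x)(u-U)(x)\,\bar v(x),
\end{equation}
where
\[
F_{xy}=\sum_j\big(w_j(x)+w_j(y)\big)\nabla_{xy}q_j=-\sum_j\big(u_j(x)+u_j(y)\big)\nabla_{xy}q_j .
\]
The last equality holds because $\sum_j\nabla_{xy}q_j=0$.

For the same reason, we may subtract a common value from all the $u_j(x)$. We subtract $u_l(x)$, where $l$ is an index that minimizes $g_l(x)$. By \eqref{eq:majorant}, $|u_j(x)-u_l(x)|\le2g_j(x)$ for every $j$. Proceeding in the same way at $y$, we get
\[
|F_{xy}|\le2\sum_j\big(g_j(x)+g_j(y)\big)|\nabla_{xy}q_j| .
\]
At most $2m$ terms of this sum are non-zero. The Cauchy--Schwarz inequality and \eqref{eq:carleson} yield
\[
\sum_{\{x,y\}}c_{xy}|F_{xy}|^2\le32m\|g\|_\pi^2\le800\,mN^2\|f\|_\pi^2 .
\]
Finally, we apply the Cauchy--Schwarz inequality to \eqref{eq:identity}, and use $\sigma\le\pi$ and \eqref{eq:41}. Since $800+41^2\le50^2$, this proves \eqref{eq:weak}.
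\end{proof}

For $\alpha,\Lambda\ge1$, we introduce the truncated parabola
\[
\mathcal P(\alpha,\Lambda)=\big\{\zeta\in\mathbb C:\ \tfrac12\le\re\zeta\le\Lambda,\quad |\im\zeta|\le\alpha\,(\re\zeta)^{1/2}\big\}.
\]
Let $Z$ be the space of the restrictions to $\Gamma$ of the vectors of $V_0$, and let $Z^\perp$ be its orthogonal complement in $\mathbb C^\Gamma$ for $(\cdot,\cdot)_\pi$.

\begin{theorem}\label{thm:parabola}
Let Assumptions \ref{ass:M}, \ref{ass:stable} and \ref{ass:pos} hold, and let $\alpha=3\beta^2=7500\,mN^3$. For every $f\in Z^\perp$ with $\|f\|_\pi=1$,
\[
(\Sigma^{-1}f,f)_\pi\in\mathcal P(\alpha,\alpha C_0^2).
\]
\end{theorem}

\begin{proof}
Extend $f$ by zero and let $u=B^{-1}f$. Define $U$ as in Theorem \ref{thm:symmetric}, and let $s=\|U\|_A$. By \eqref{eq:triangular}, the number in question is $\zeta=(u,f)_\pi$. Inequality \eqref{eq:accretive} gives $\re\zeta\ge1/2$.

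From \eqref{eq:close}, and from \eqref{eq:weak} with $v=U$, we get
\[
|\zeta-s^2|\le\beta s+\beta .
\]
Using $\beta s\le(s^2+\beta^2)/2$ and $\re\zeta\ge1/2$, we deduce that $s^2\le2\re\zeta+\beta^2+2\beta\le4\beta^2\re\zeta$. Hence
\[
|\im\zeta|\le\beta s+\beta\le3\beta^2(\re\zeta)^{1/2}.
\]

Now write $U=\sum_{j=0}^JU_j$ as in Assumption \ref{ass:stable}. Since $(f,U_0)_\pi=0$, Lemma \ref{lem:hardy} gives
\[
|(f,U)_\pi|\le\Big\|\sum_{j\ge1}U_j\Big\|_\pi\le\beta C_0s .
\]
By \eqref{eq:weak}, $s^2\le\beta C_0s+\beta s$, so $s\le2\beta C_0$. By \eqref{eq:close}, $\re\zeta\le|(f,U)_\pi|+\beta\le3\beta^2C_0^2$.
\end{proof}

\section{Convergence of GMRES iterations for the ICDD interface systems}\label{sec:gmres}

The coarse correction acts on the interface system, as in \cite{CV}, but we use the weighted inner product. For $r\in\mathbb C^\Gamma$, let $Qr\in Z$ be the solution of
\[
(\Sigma Qr,z)_\pi=(r,z)_\pi\qquad\text{for all }z\in Z .
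\]
This problem is well posed because $\Sigma$ is positive real. The matrix $(I-\Sigma Q)\Sigma$ maps $Z^\perp$ into itself, and we denote its restriction to $Z^\perp$ by $\Sigma_Z$.

We take an initial guess $\lambda^{(0)}$ whose residual $r^{(0)}=\chi-\Sigma\lambda^{(0)}$ lies in $Z^\perp$, for example $\lambda^{(0)}=Q\chi$. We apply GMRES without restart to $\Sigma_Zy=r^{(0)}$, starting from zero, and set
\begin{equation}\label{eq:twolevel}
\lambda^{(k)}=\lambda^{(0)}+(I-Q\Sigma)y^{(k)},\qquad r^{(k)}=\chi-\Sigma\lambda^{(k)}=r^{(0)}-\Sigma_Zy^{(k)} .
\end{equation}
For $V_0=\{0\}$, this is GMRES applied to \eqref{eq:schur} with an arbitrary initial guess.

\begin{lemma}\label{lem:poly}
For $\alpha,\Lambda\ge1$ and $k\ge0$, there is a real polynomial $p$ of degree at most $k$, with $p(0)=1$, such that
\[
|p(1/\zeta)|\le2.48\,\exp\Big(-\frac{k}{40\,\alpha^3\Lambda^{1/2}}\Big)\qquad\text{for all }\zeta\in\mathcal P(\alpha,\Lambda).
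\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:gmres}
Let Assumptions \ref{ass:M}, \ref{ass:stable} and \ref{ass:pos} hold, and let $c(m,N)=\frac1{40}(7500\,mN^3)^{-7/2}$. For every $k$, there is a real polynomial $p$ of degree at most $k$, with $p(0)=1$, such that
\[
\|p(\Sigma_Z)\|_\pi\le6\exp\big(-c(m,N)\,k/C_0\big).
\]
In particular, the residuals \eqref{eq:twolevel} of GMRES in the inner product $(\cdot,\cdot)_\pi$ satisfy \eqref{eq:intro} with $c=c(m,N)$.
\end{theorem}

\begin{proof}
Let $y\in Z^\perp$ and $f=\Sigma_Zy\in Z^\perp$. Then $\Sigma^{-1}f=y-Q\Sigma y$ differs from $y$ by an element of $Z$. If $f=0$, this forces $y\in Z\cap Z^\perp=\{0\}$. Thus $\Sigma_Z$ is invertible, and
\[
(\Sigma_Z^{-1}f,f)_\pi=(\Sigma^{-1}f,f)_\pi\qquad\text{for all }f\in Z^\perp .
\]
By Theorem \ref{thm:parabola}, the numerical range of $\Sigma_Z^{-1}$ lies in $\mathcal P(\alpha,\alpha C_0^2)$.

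The Crouzeix--Palencia theorem \cite{CP} states that $\|\phi(X)\|\le(1+\sqrt2)\sup|\phi|$ for any operator $X$ on a finite-dimensional Hilbert space and any rational function $\phi$ without poles in the numerical range of $X$, the supremum being taken over that set. We apply it to $X=\Sigma_Z^{-1}$ and $\phi(\zeta)=p(1/\zeta)$, with $p$ from Lemma \ref{lem:poly}. Since $2.48\,(1+\sqrt2)\le6$, the first claim follows. The second follows from the minimal residual property of GMRES.
\end{proof}

We have made no attempt to optimize $c(m,N)$, and its value is not meant to predict iteration counts. The next result concerns the one-level methods exactly as they are usually implemented. We write $\operatorname{cond}_\infty(A)=\|A\|_\infty\|A^{-1}\|_\infty$.

\begin{corollary}\label{cor:euclid}
Let Assumptions \ref{ass:M} and \ref{ass:stable} hold with $V_0=\{0\}$. The residuals of Euclidean GMRES applied to \eqref{eq:schur} satisfy
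\[
\|r^{(k)}\|_2\le9\operatorname{cond}_\infty(A)^{1/2}\exp\big(-c(m,2N)\,k/C_0\big)\,\|r^{(0)}\|_2 .
\]
\end{corollary}

\begin{proof}
Let $\varphi=\one+A^{-1}\one/\|A^{-1}\|_\infty$, so that $1\le\varphi\le2$ and $A\varphi\ge1/\|A^{-1}\|_\infty$. Let $\Phi=\operatorname{diag}(\varphi)$. The matrix $\widetilde A=\Phi A\Phi$ satisfies Assumptions \ref{ass:M} and \ref{ass:stable} with the same $C_0$. It satisfies Assumption \ref{ass:pos} because $\widetilde\sigma=\varphi\,A\varphi>0$. Moreover, $\widetilde B=\Phi^{-1}B\Phi$.

In passing from $A$ to $\widetilde A$, the probability of a finite path from $x$ to $y$ is multiplied by $\varphi(y)/\varphi(x)\le2$. By \eqref{eq:tail} with $n=2N$, the merging number of $\widetilde A$ is at most $2N$.

Theorem \ref{thm:gmres}, applied to $\widetilde A$, thus bounds $p(\Sigma)$ in the norm with weights $\widetilde\pi/\varphi^2$. By Lemma \ref{lem:pi}, these weights lie between $1/(2\|A^{-1}\|_\infty)$ and $\|A\|_\infty$. Passing to the Euclidean norm costs at most a factor $(2\operatorname{cond}_\infty(A))^{1/2}$.
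\end{proof}

Theorem \ref{thm:N} now removes the merging number from the estimates.

\begin{corollary}\label{cor:robust}
In Theorem \ref{thm:gmres} and Corollary \ref{cor:euclid}, the constant in the exponent is bounded from below by a positive number that depends
\begin{itemize}
\item[\emph{(a)}] only on $m$, for the averaging weights \eqref{eq:average} and arbitrary subdomains;
\item[\emph{(b)}] only on $d$, under Assumption \ref{ass:box}, which includes the Boolean weights of RAS and SRAS.
\end{itemize}
\end{corollary}

In these two cases, the known bounds on $C_0$ apply without change. For regular subdomains of size $H$, overlap $\delta$ and coefficients of bounded contrast, the standard coarse space gives $C_0^2=\mathcal O(1+H/\delta)$ \cite[Chapter 3]{TW}. The method \eqref{eq:twolevel} then needs $\mathcal O((1+H/\delta)^{1/2}\log(1/\epsilon))$ iterations. For the GenEO coarse space, $C_0$ is bounded in terms of the eigenvalue threshold and of the number of subdomains that share an element \cite{GenEO}. The iteration count is then independent of the coefficients for every fixed threshold.

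\subsection{Sharpness of the estimates}

\paragraph{The dependence on $C_0$.}
Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n\ge2$. Let $W_1$ and $W_2$ be the odd and the even nodes, and let $V_0=\{0\}$. Then $m=N=1$, $\Sigma=A/2$ and $\pi=2\cdot\one$. Assumption \ref{ass:stable} holds with $C_0=n+1$, because $\lambda_{\min}(A)\ge4/(n+1)^2$. If $r^{(0)}=\one$, the residual $r^{(k)}$ can differ from $1$ only at the first $k$ and the last $k$ nodes. At least $3n/8$ iterations are therefore needed to halve its norm, and the linear dependence on $C_0$ cannot be improved.

\paragraph{The dependence on $N$.}
The following result shows that Corollary \ref{cor:robust}(a) fails for Boolean weights.

\begin{theorem}\label{thm:counter}
For every $n\ge2$, there are a tridiagonal matrix, three subdomains and Boolean weights with the following properties. Assumptions \ref{ass:M}, \ref{ass:stable} and \ref{ass:pos} hold with $V_0=\{0\}$ and $m=C_0=2$. For $r^{(0)}=\one$, GMRES in the Euclidean or in the weighted inner product satisfies, in the corresponding norm,
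\[
\|r^{(k)}\|\ge\tfrac23\,\|r^{(0)}\|\qquad\text{for all }k\le n/2 .
\]
\end{theorem}

\begin{proof}
Let $\I=\{0,\dots,n\}$, with unit vectors $e_i$. Set $c_{i-1,i}=\rho^{\,n-i}$ for $1\le i\le n$, where $\rho>1$, and $\sigma=e_n$. Let $W_1$ and $W_2$ be the odd and the even nodes of $\{1,\dots,n\}$, and let $W_3=\{0,\dots,n-1\}$. Then $m=2$ and $\Gamma=\I$. In the splitting $v=v(n)e_n+(v-v(n)e_n)$, each term has energy at most $2\|v\|_A^2$, so we may take $C_0=2$.

Choose $\omega_1=\one_{W_1}$, $\omega_2=\one_{W_2}$ and $\omega_3=e_0$. As $\rho\to\infty$, $T$ tends to the matrix whose only non-zero entries are
\[
T_{0,n}=1,\qquad T_{n,n-1}=\tfrac12,\qquad T_{i,i-1}=1\quad(1\le i<n),
\]
and $\pi$ tends to $\one+e_n$. For the limit matrix, $B\one=e_n/2$, $Te_n=e_0$, and $Te_i=e_{i+1}$ for $i\le n-2$. Hence, for $1\le k\le n/2$, the vectors $B\one,\dots,B^k\one$ form a basis of $\operatorname{span}\{e_n,e_0,\dots,e_{k-2}\}$. In both norms, the squared relative distance from $\one$ to this space is at least $(n-k+1)/(n+2)\ge1/2$. Since the $k$ vectors are independent, the distance is continuous at the limit, and the claim holds for large $\rho$.
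\end{proof}

With the same matrix and subdomains, the averaging weights give a rate independent of $n$ and $\rho$ in the weighted norm, by Corollary \ref{cor:robust}(a).

\section{Conclusions and future work}

For symmetric, diagonally dominant M-matrices, we have bounded the convergence rate of GMRES for ICDD, SRAS and RAS in terms of the stable decomposition constant, the multiplicity and the merging number. The merging number is always bounded if the local states are averaged. For Boolean weights it is bounded on cubic subdomains with arbitrary jumps between the cubes, but not in general. The two choices give the same interface system for two subdomains, so the difference between them appears only with three or more.

Two questions remain. The proofs use the sign conditions of Assumption \ref{ass:M} and a conforming overlap, so they do not cover the high-order and non-conforming discretizations considered in \cite{DGQ}. Also, the two-level result concerns the weighted interface correction $Q$. We do not know under which conditions it extends to the coarse correction based on the Galerkin projection of $A$.

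\appendix
\section{Appendix}\label{sec:app}

\subsection{Proof of Theorem \ref{thm:N}(b)}\label{app:box}

The bound $m\le2^d$ follows from $\delta\le H/4$. Set $L=\delta/h$ and $n=H/h\ge4L$. With nodal quadrature, $c_{xy}$ is non-zero only for grid edges. It equals $h^{d-2}$ times the mean of $\nu$ over the $2^{d-1}$ cells that contain the edge.

We extend $\nu$ periodically and remove the killing due to $\gamma$ and to the boundary. This can only increase the probability of any finite path of the original walk. It is therefore enough to estimate the probability of the relevant paths for the extended walk.

\emph{Step 1: folding.} Let $D_i$ be the distance of the $i$th coordinate of the walk from $H\mathbb Z$, in units of $h$. At any node, the sum of the conductances of the two edges in direction $i$ does not depend on $i$. These two conductances are equal if $D_i>0$. If $D_i=0$, both edges lead to $D_i=1$. Hence $(D_1,\dots,D_d)$ has the same law as for the simple random walk, whatever the values of $\nu$.

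\emph{Step 2: leaving the overlap.} Let $\tau$ be the first step at which $D_i\ge L$ for all $i$. At that step the walk lies in only one subdomain, so the labels have merged. We claim that $\mathbb E\tau\le32\,d\,4^dL^2$ from any starting node.

Run the walk in continuous time with total jump rate $d$. The $D_i$ are then the distances from the origin of independent simple walks of rate one on $\mathbb Z/n\mathbb Z$. By Fourier expansion, each transition probability of such a walk at time $t$ is at most
\[
\frac1n\sum_{-n/2<l\le n/2}e^{-t(1-\cos(2\pi l/n))}\le\frac1n+2\int_0^\infty e^{-8ts^2}\,ds .
\]
For $t=32L^2$ this is at most $1/(4L)+1/(8L)$. There are fewer than $2L$ positions with $D_i<L$, so $\mathbb P(D_i(t)<L)\le3/4$. Thus all the $D_i(t)$ are at least $L$ with probability at least $4^{-d}$. By the Markov property, the expected time until this happens is at most $32\cdot4^dL^2$. Multiplying by the jump rate proves the claim.

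\emph{Step 3: counting the switches.} A \emph{passage} of coordinate $i$ begins when $D_i=0$ and no passage of that coordinate is in progress. It ends at the next step at which $D_i=L$. During a passage, each move of coordinate $i$ increases $D_i^2$ by one in expectation. The total increase is $L^2$ over a completed passage, and it is non-negative over an unfinished one. By optional stopping, the expected number of passages completed up to step $\tau$, summed over the coordinates, is at most $\mathbb E\tau/L^2\le32\,d\,4^d$.

After a switch, the walk lies in the closed cube of the new label. At the next switch of that label, some coordinate has crossed a face of this cube and has reached distance $\delta$ from it, which completes a passage. If the labels differ right after the $k$th switch of the first label, then at least $k-1$ passages have been completed before $\tau$. By Markov's inequality, this has probability at most $1/2$ for $k=1+64\,d\,4^d$. \qed

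\subsection{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Let $\zeta\in\mathcal P(\alpha,\Lambda)$, $z=1/\zeta$ and $x=\re z=\re\zeta/|\zeta|^2$. Since $\re\zeta\ge1/2$, we have $|\zeta|^2\le3\alpha^2(\re\zeta)^2$, that is, $|z|\le\sqrt3\,\alpha x$. It follows that
\begin{equation}\label{eq:cusp}
|z|^2\le2x,\qquad\frac1{3\alpha^2\Lambda}\le x\le2,\qquad|\im z|\le\alpha x^{1/2}|z|\le2\alpha^2x^{3/2}.
\end{equation}
Set $\varepsilon=1/(24\alpha^2\Lambda)$, $M=\lceil6\alpha^2\rceil$ and $n=\lfloor k/(M+1)\rfloor$. With $\mathcal T_n$ the Chebyshev polynomial of degree $n$, we define
\[
p(z)=\frac{\mathcal T_n(1+\varepsilon-z/4)}{\mathcal T_n(1+\varepsilon)}\,\Big(1-\frac z2\Big)^{Mn}.
\]

Let $s=z/4-\varepsilon$. By \eqref{eq:cusp}, $x/8\le\re s\le1/2$ and $|\im s|\le\alpha^2x^{3/2}/2$. Write $1-s=\cosh(\theta+i\vartheta)$ with $\theta\ge0$ and $\vartheta$ real. Then $|\mathcal T_n(1-s)|\le e^{n\theta}$ and $2\cosh\theta=|s|+|2-s|$. Therefore
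\[
\theta^2\le|s|+|2-s|-2\le\frac{(\im s)^2}{2\re s}+\frac{(\im s)^2}{2(2-\re s)}\le\frac{(\im s)^2}{\re s}\le2\alpha^4x^2 .
\]
On the other hand, $|1-z/2|^2=1-x+|z|^2/4\le1-x/2$, so $|1-z/2|\le e^{-x/4}$. Since $M/4\ge\sqrt2\,\alpha^2$, the last factor of $p$ compensates for the growth of $\mathcal T_n(1-s)$. Using $\cosh\sqrt\varepsilon\le1+\varepsilon$, we conclude that
\[
|p(z)|\le\frac1{\mathcal T_n(1+\varepsilon)}\le2e^{-n\sqrt\varepsilon}\le2e^{\sqrt\varepsilon}\exp\Big(-\frac{k\sqrt\varepsilon}{M+1}\Big).
\]
The result follows from $2e^{\sqrt\varepsilon}\le2.48$, $M+1\le8\alpha^2$ and $\sqrt\varepsilon\ge1/(5\alpha\Lambda^{1/2})$. \qed

\subsection{Practical computation of the weights}

Theorem \ref{thm:gmres} assumes that $\pi$ is known exactly. It is the solution of the dual system $B^T\pi=\sigma$, which does not depend on $b$. We show that it can be approximated by local solves, at a rate that depends only on $N$.

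Let $\pi^0$ be the right-hand side of \eqref{eq:flux} with $\omega_j$ in place of $q_j$. Define $d_j\in V_j$ by $d_j=\omega_j\pi^0-A\omega_j$ in $W_j$. Then $\sum_jd_j=0$ and $B^T\pi^0=\sigma-\sum_jE_j^Td_j$. Hence
\[
\pi(y)=\pi^0(y)+\sum_{j\ne l}\ \sum_{x\in W_j\cap W_l}d_j(x)\,\omega_l(x)\,\big((E_j-E_l)B^{-1}\big)_{xy}.
\]
As in Lemma \ref{lem:coupling}, the last factor is the expected difference between the numbers of switches at $y$ of two labels, counted until they merge. Advancing all the pairs of labels to the next switch of either label requires one parallel sweep of Dirichlet solves on the overlaps $W_j\cap W_l$. After $4N$ sweeps, one label of each surviving pair has switched at least $2N$ times. By \eqref{eq:tail}, a pair survives that long without merging with probability at most $1/2$. The resulting series for $\pi$ therefore converges geometrically in $\ell^1$, with an error bound that halves every $4N$ sweeps.

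\end{document}
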